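# Error estimation with unrestricted multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** For polyhedral constraints and under a second-order condition, Hager and Gowda bounded the distance to a local minimizer by the violation of the first-order conditions, with no restriction on the multipliers. We ask which nonlinear constraints share this property. If the equations are analytic and the active inequalities have a strictly feasible tangent direction, the estimate holds exactly when the equations have constant rank, multipliers exist, and all of them satisfy the second-order sufficient condition. Constant rank is not necessary for $C^\infty$ equations. For affine equations and convex quadratic inequalities, however degenerate, we give a necessary and sufficient condition valid for every $C^2$ objective. If in addition the objective is strongly convex, the estimate holds if and only if a multiplier exists, and otherwise we find the exact Hölder exponent. In both settings we determine when the multiplier error obeys the same estimate.

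**Key words.** degenerate optimization – error estimation – unbounded multipliers – constant rank – convex quadratic constraints – merit functions

## 1. Introduction

We study error estimates that can be applied with an arbitrary guess for the multipliers. Let $z_*$ be a local minimizer for the problem

$$\text{minimize}\quad f(z)\quad\text{subject to}\quad g(z)\le0,\quad h(z)=0,\quad z\in\mathbf R^n, \tag{1}$$

where $f$, $g:\mathbf R^n\to\mathbf R^l$, and $h:\mathbf R^n\to\mathbf R^m$ are twice continuously differentiable near $z_*$. Put $\Lambda=(\lambda,\mu)$ and $\mathcal L(z,\Lambda)=f(z)+\lambda^{\mathsf T}g(z)+\mu^{\mathsf T}h(z)$. The violation of the first-order conditions is measured by a vector $y=(q,r,s)$ for which

$$\nabla_z\mathcal L(z,\Lambda)=q,\quad g(z)\le r,\quad\lambda\ge0,\quad\lambda^{\mathsf T}(g(z)-r)=0,\quad h(z)=s. \tag{2}$$

We say that the *unrestricted estimate* holds with exponent $\theta\in(0,1]$ if there are a neighborhood $\mathcal N$ of $z_*$ and constants $\gamma,\delta>0$ such that

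$$\|z-z_*\|\le\gamma\|y\|^\theta \tag{3}$$

for every solution of (2) with $z\in\mathcal N$ and $\|y\|\le\delta$. When no exponent is mentioned, $\theta=1$. In that case the property is also called isolated calmness of the stationary point map.

The Mangasarian-Fromovitz constraint qualification (MFCQ) has two parts: the rows of $\nabla h(z_*)$ are independent, and there exists $v$ with

$$\nabla h(z_*)v=0\quad\text{and}\quad\nabla g_i(z_*)v<0\ \text{ whenever }g_i(z_*)=0. \tag{4}$$

If either part fails, the multiplier set is empty or unbounded. Nonetheless, Hager and Gowda [8, Corollary 1] proved (3), along with a matching bound for the multiplier error, when $g$ and $h$ are affine and the second-order sufficient condition holds. For nonlinear constraints their estimate requires $\Lambda$ to be near a given multiplier. What can take the place of polyhedrality?

We find that the two parts of the MFCQ behave very differently. If (4) holds and $h$ is analytic, then the unrestricted estimate for a single objective forces $\nabla h$ to have constant rank near $z_*$ (Theorems 1 and 2). The multiplier bound then holds only if deleting linearly redundant equations restores the MFCQ (Theorem 6).

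On the other hand, when $h$ is affine, (4) can be dropped for many nonlinear inequalities. For strongly convex objectives, Theorem 3 identifies the largest class of functions that can replace the affine ones. For a subclass containing all convex quadratics, Theorem 4 characterizes the estimate for arbitrary objectives, and Theorem 5 gives the exact exponent for strongly convex ones. We do not characterize the estimate for general problems that violate (4).

Earlier results for nonlinear constraints are of two main kinds. The first keeps $\Lambda$ near a reference multiplier. The primal-dual estimate is then equivalent to noncriticality of that multiplier; see Izmailov, Kurennoy, and Solodov [10], and see Liu and Pan [13] for extensions to conic problems. The second imposes a constraint qualification. Robinson [16], Facchinei, Fischer, and Kanzow [6], and Klatte and Kummer [12, Theorem 8.24] work under the MFCQ. Gfrerer and Klatte [7] replace it by first- or second-order sufficient conditions for metric subregularity, obtaining the exponents $1$ and $1/2$, respectively. Our Theorems 3–5 do not require metric subregularity of the constraints. Constant rank is a familiar sufficient hypothesis in stability theory [11, 14]; the new part of Theorem 2 is its necessity.

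Our approach borrows several standard devices: the penalty argument behind sequential optimality conditions [2], the use of linear programming duality in second-order conditions [3], and the elimination of relations among leading forms of analytic functions (compare [5]). The cones in Theorem 5 come from facial reduction [1, 4], and the successive square roots in its proof follow the error bounds of Wang and Pang [17]. We finish with a tight merit function that needs no multiplier as input.

## 2. Perturbed minimizers and test directions

We normalize so that $z_*=0$ and $f(0)=0$. Gradients are row vectors, norms are Euclidean unless marked otherwise, and $\beta$ is a positive constant that may change from line to line. Let $I$ be the set of active inequalities at $0$, and put

$$a_i=\nabla g_i(0),\quad Q_i=\nabla^2g_i(0),\quad B=\nabla h(0),\quad H(\Lambda)=\nabla_z^2\mathcal L(0,\Lambda).$$

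The linearized cone and the critical cone are

$$D=\{w:Bw=0,\ a_iw\le0\text{ for }i\in I\},\qquad C=\{w\in D:\nabla f(0)w=0\}.$$

For $w\in D$, let $I(w)=\{i\in I:a_iw=0\}$. Let $\mathcal M$ be the set of $\Lambda$ satisfying (2) with $z=0$ and $y=0$. By Farkas' lemma, $\mathcal M\ne\emptyset$ if and only if $\nabla f(0)w\ge0$ on $D$. If $\Lambda\in\mathcal M$ and $w\in C$, then $\lambda$ vanishes outside $I(w)$. Finally, define

$$S(r,s)=\{z:g(z)\le r,\ h(z)=s\},\qquad f_\epsilon(z)=f(z)-\epsilon\|z\|^2.$$

Our necessary conditions for (3) rest on the following fact.

**Lemma 1.** *Suppose that the unrestricted estimate holds with exponent $\theta$. Then there exist $\beta$ and $\epsilon\ge0$, with $\epsilon>0$ if $\theta=1$, such that whenever $z\in S(r,s)$ and $(z,r,s)$ is sufficiently small, some $z'\in S(r,s)$ satisfies*

$$\|z'\|\le\beta\|(r,s)\|^\theta\quad\text{and}\quad f_\epsilon(z')\le f_\epsilon(z). \tag{5}$$

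*Proof.* Let $U\subset\mathcal N$ be an open ball about $0$ such that $f\ge0$ on $S(0,0)\cap U$. After enlarging $\gamma$, (3) holds for $z\in U$ with no bound on $y$.

Suppose that $x\in U$ is a local minimizer of $f_\epsilon$ on $S(r,s)$, where $\epsilon\ge0$. Let $x_k$ minimize

$$f_\epsilon(z)+\|z-x\|^2+k\|(g(z)-r)_+\|^2+k\|h(z)-s\|^2$$

over a small closed ball about $x$, where the subscript $+$ denotes the positive part. Each cluster point $\bar x$ lies in $S(r,s)$ and satisfies $f_\epsilon(\bar x)+\|\bar x-x\|^2\le f_\epsilon(x)$. Hence $x_k\to x$, and the gradient vanishes at $x_k$ for large $k$. Thus (2) holds at $x_k$ with $\lambda=2k(g(x_k)-r)_+$, $\mu=2k(h(x_k)-s)$, and the perturbation

$$\big(2\epsilon x_k^{\mathsf T}-2(x_k-x)^{\mathsf T},\ \max\{g(x_k),r\},\ h(x_k)\big).$$

Applying (3) and taking limits gives

$$\|x\|\le\gamma\big(2\epsilon\|x\|+\|(r,s)\|\big)^\theta. \tag{6}$$

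Let $\mathcal B\subset U$ be a closed ball about $0$. A zero of $f$ in $S(0,0)\cap\mathcal B$ is a local minimizer for (1), so it is $0$ by (6). By compactness, there exists $\eta>0$ such that $f>2\eta$ on $S(r,s)\cap\partial\mathcal B$ whenever $\|(r,s)\|\le\eta$. If $\theta<1$, take $\epsilon=0$. If $\theta=1$, take $\epsilon>0$ with $4\gamma\epsilon\le1$ and $\epsilon\|z\|^2\le\eta$ on $\mathcal B$.

Now suppose that $z\in S(r,s)\cap\mathcal B$, $f(z)\le\eta$, and $\|(r,s)\|\le\eta$. Let $z'$ minimize $f_\epsilon$ on $S(r,s)\cap\mathcal B$. Since $f_\epsilon(z')\le f_\epsilon(z)\le\eta$, the point $z'$ is interior to $\mathcal B$, and (6) yields (5). □

Given $w\in C$, let $\Omega(w)$ be the set defined by those constraints of (1) whose functions vanish at $tw$ for all small $t>0$. Let $\mathcal M(w)$ consist of all $\Lambda$ such that $\lambda\ge0$, $\lambda$ vanishes outside $I(w)$, and

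$$\nabla_z\mathcal L(0,\Lambda)z\ge0\quad\text{for all }z\in\Omega(w)\text{ near }0.$$

These are the multipliers obtained when $z\in\Omega(w)$ is treated as an abstract constraint. We have $\mathcal M\subset\mathcal M(w)$, and the inclusion can be strict.

**Proposition 1.** *If the unrestricted estimate holds, then $\mathcal M\ne\emptyset$ and*

$$w^{\mathsf T}H(\Lambda)w>0\quad\text{for all }w\in C\setminus\{0\}\text{ and }\Lambda\in\mathcal M(w). \tag{7}$$

*Proof.* Given $w\in D$ and small $t>0$, put $s=h(tw)$, $r_i=g_i(tw)$ for $i\in I(w)$, and $r_i=0$ otherwise. Then $tw\in S(r,s)$ and $(r,s)=O(t^2)$. Lemma 1 provides $z'\in S(r,s)$ with $z'=O(t^2)$ and $f_\epsilon(tw)\ge f_\epsilon(z')=O(t^2)$. Hence $\nabla f(0)w\ge0$ on $D$, and $\mathcal M\ne\emptyset$.

If $w\in C$ and $\Lambda\in\mathcal M(w)$, then $\lambda^{\mathsf T}g(z')\le\lambda^{\mathsf T}g(tw)$ and $h(z')=h(tw)$, so

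$$\mathcal L(z',\Lambda)-\epsilon\|z'\|^2\le\mathcal L(tw,\Lambda)-\epsilon t^2\|w\|^2.$$

Since $z'\in\Omega(w)$, the left side is at least $-\beta t^4$. Since $\nabla_z\mathcal L(0,\Lambda)w=0$, division by $t^2$ gives $w^{\mathsf T}H(\Lambda)w\ge2\epsilon\|w\|^2$ in the limit. □

For sufficiency, we multiply the first equation in (2) by a direction that gives every multiplier term a favorable sign. The size of the multipliers then plays no role.

**Lemma 2.** *Suppose that the unrestricted estimate with exponent $\theta$ fails. Then there are solutions $(z_k,\Lambda_k,y_k)$ of (2) such that*

$$0<t_k:=\|z_k\|\to0,\qquad\|y_k\|^\theta=o(t_k),\qquad z_k/t_k\to w\in D.$$

*Moreover, there do not exist $\alpha>0$ and a bounded sequence $d_k$ such that, for all large $k$,*

$$\nabla h(z_k)d_k=0,\qquad\nabla g_i(z_k)d_k\ge0\ \text{ for }i\in I(w),\qquad\nabla f(z_k)d_k\ge\alpha t_k. \tag{8}$$

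*Proof.* Choose solutions with $k\|y_k\|^\theta<\|z_k\|<1/k$, and pass to a subsequence along which $z_k/t_k$ converges. Since $y_k=o(t_k)$, the limit $w$ lies in $D$. If $i\notin I(w)$, then $g_i(z_k)<(r_k)_i$ for large $k$, so $(\lambda_k)_i=0$. Thus the first two relations in (8) imply that $\nabla f(z_k)d_k\le q_kd_k=o(t_k)$, contrary to the third. □

Along such a sequence, for any $C^2$ function $\varphi$ and any fixed $u$, we have

$$\nabla\varphi(z_k)(w-t_ku)=\nabla\varphi(0)w+t_k\big(w^{\mathsf T}\nabla^2\varphi(0)w-\nabla\varphi(0)u\big)+o(t_k). \tag{9}$$

## 3. Error estimates for analytic equations

The first result makes no assumption on the inequalities beyond smoothness.

**Theorem 1.** *If $h$ is real analytic near $z_*$ and the unrestricted estimate holds, then*

$$\operatorname{rank}\nabla h(z)\le n-\dim D\quad\text{for all }z\text{ near }z_*. \tag{10}$$

*Proof.* Let $W$ be the span of $D$, let $\nu=n-\dim W$, and use linear coordinates $(w,x)\in W\times W^\perp$. The *leading form* of a nonzero analytic germ $\varphi$ at $0$ is its nonzero homogeneous part of least degree, and this degree is denoted $\operatorname{ord}\varphi$. Let $\mathcal A$ be the set of germs $P\circ h$, where $P$ is a polynomial with $P(0)=0$.

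We claim that the leading form of each nonzero $\varphi\in\mathcal A$ depends only on $x$. Fix $w\in D$ and $x\in W^\perp$, and put $z=tw+t^2x$ with $t>0$. Then $z\in S(r,s)$ for $r=g(z)_+$ and $s=h(z)$, both of which are $O(t^2)$. By Lemma 1, there exists $z'=O(t^2)$ with $h(z')=h(z)$. Therefore

$$\varphi(tw+t^2x)=\varphi(z')=O(t^{2\operatorname{ord}\varphi}).$$

The coefficient of $t^j$ on the left is the polynomial that collects the terms $w^ax^b$ of $\varphi$ with $|a|+2|b|=j$. For $j<2\operatorname{ord}\varphi$, this polynomial vanishes on $D\times W^\perp$, which has nonempty interior, so it is zero. A monomial of degree $\operatorname{ord}\varphi$ with $a\ne0$ has $|a|+2|b|<2\operatorname{ord}\varphi$. This proves the claim.

If (10) fails, there is a tuple $\Phi=(\varphi_0,\dots,\varphi_\nu)$ in $\mathcal A$ whose Jacobian has a minor of size $\nu+1$ that is a nonzero germ. For each such tuple, let $\omega(\Phi)$ be the least order of these minors, and define

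$$\Delta(\Phi)=\omega(\Phi)-\sum_{j=0}^\nu(\operatorname{ord}\varphi_j-1).$$

This is a nonnegative integer, so we may choose $\Phi$ to minimize it.

By the claim, the leading forms of $\Phi$ are $\nu+1$ polynomials in $\nu$ variables. Hence some nonzero polynomial $P(Y_0,\dots,Y_\nu)$ vanishes on them. Give $Y_j$ the weight $\operatorname{ord}\varphi_j\ge1$. Every weighted homogeneous part of $P$ also vanishes on the leading forms, so we may take $P$ weighted homogeneous of least possible weight $e$. It is not constant, and after renumbering, $P_0=\partial P/\partial Y_0\ne0$. By the minimality of $e$, $P_0$ does not vanish on the leading forms. Consequently,

$$\operatorname{ord}P_0(\Phi)=e-\operatorname{ord}\varphi_0.$$

Let $\Phi'$ be obtained by replacing $\varphi_0$ with $\psi=P(\Phi)\in\mathcal A$. By the chain rule, each minor of size $\nu+1$ is multiplied by $P_0(\Phi)$. Thus $\Phi'$ is again admissible, and in particular $\psi\ne0$. Since $P$ vanishes on the leading forms, $\operatorname{ord}\psi>e$. It follows that

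$$\Delta(\Phi')=\Delta(\Phi)+e-\operatorname{ord}\psi<\Delta(\Phi),$$

which contradicts the choice of $\Phi$. □

**Theorem 2.** *Suppose that $h$ is real analytic near $z_*$ and that (4) holds for some $v$. Then the unrestricted estimate holds if and only if $\nabla h$ has constant rank near $z_*$, $\mathcal M\ne\emptyset$, and*

$$w^{\mathsf T}H(\Lambda)w>0\quad\text{for all }w\in C\setminus\{0\}\text{ and }\Lambda\in\mathcal M. \tag{11}$$

*Proof.* By (4), $D$ spans the null space of $B$, so the right side of (10) is $\operatorname{rank}B$. Since rank is lower semicontinuous, necessity follows from Theorem 1 and Proposition 1.

Conversely, suppose that the three conditions hold but the estimate fails, and take the sequence of Lemma 2. By constant rank, the pseudoinverse of $\nabla h(z_k)$ is bounded. Hence projecting a vector $d$ onto the null space of $\nabla h(z_k)$ changes it by at most $\beta\|\nabla h(z_k)d\|$.

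If $\nabla f(0)w>0$, let $d=w-\eta v$, with $\eta>0$ so small that $\nabla f(0)d>0$. Then $Bd=0$ and $a_id>0$ for $i\in I(w)$. The projections $d_k$ of $d$ converge to $d$ and satisfy (8), a contradiction.

Otherwise $w\in C$. Consider the linear program of minimizing $\nabla f(0)u$ subject to

$$a_iu\le w^{\mathsf T}Q_iw\quad(i\in I(w)),\qquad\nabla h_j(0)u=w^{\mathsf T}\nabla^2h_j(0)w\quad(1\le j\le m).$$

Its dual is to maximize $w^{\mathsf T}(\nabla^2f(0)-H(\Lambda))w$ over $\mathcal M$. By (11), the dual is bounded, and its maximum, which is attained, is less than $w^{\mathsf T}\nabla^2f(0)w$. So there is a feasible $u$ with $\nabla f(0)u<w^{\mathsf T}\nabla^2f(0)w$. Adding a small positive multiple of $v$ makes all the inequality constraints strict. By (9), $\nabla h(z_k)(w-t_ku)=o(t_k)$, so the projection of $w-t_ku$ is $d_k=w-t_ku+o(t_k)$. By (9) again, $d_k$ satisfies (8), a contradiction. □

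Analyticity cannot be weakened to infinite differentiability. Let $\chi$ be smooth with support in $[-1,1]$ and $\chi'(0)\ne0$, and take

$$f(z)=z_2^2,\qquad h_1(z)=z_1,\qquad h_2(z)=e^{-1/z_1^2}\chi(z_2/z_1),$$

with $h_2=0$ when $z_1=0$. In (2) we have $z_1=s_1$. If $|z_2|>|z_1|$, then $h_2$ vanishes near $z$, so $2z_2=q_2$. Hence the unrestricted estimate holds. However, $\nabla h$ has rank one at the origin and rank two at $(z_1,0)$ for $z_1\ne0$.

## 4. Error estimates for degenerate inequalities

We now drop (4). Call a $C^2$ function $\varphi$ with $\varphi(0)=0$ *outward* if $\nabla\varphi(z_k)w\ge0$ for all large $k$ whenever

$$0\ne z_k\to0,\qquad z_k/\|z_k\|\to w,\qquad\nabla\varphi(0)w=0.$$

This condition is checked one constraint at a time.

**Theorem 3.** *Suppose that $h$ is affine, each active $g_i$ is outward, and $w^{\mathsf T}\nabla^2f(0)w>0$ on $C\setminus\{0\}$. Then the unrestricted estimate holds if and only if $\mathcal M\ne\emptyset$.*

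*Conversely, if a $C^2$ function $\varphi$ with $\varphi(0)=0$ is not outward, then there is a linear $h$ such that the estimate fails for $f(z)=\frac12\|z\|^2$ and $g=\varphi$, although $0\in\mathcal M$.*

*Proof.* A multiplier is necessary by Proposition 1. If one exists and the estimate fails, then the direction in Lemma 2 satisfies either $\nabla f(0)w>0$ or $w\in C$. In both cases, outwardness and (9) show that $d_k=w$ satisfies (8), which is impossible.

If $\varphi$ is not outward, there are $z_k$ and $w$ as in the definition with $\nabla\varphi(z_k)w<0$ for all $k$. Put $h(z)=z-ww^{\mathsf T}z$ and

$$\lambda_k=-\frac{z_k^{\mathsf T}w}{\nabla\varphi(z_k)w},$$

which is positive for large $k$. The vector $z_k^{\mathsf T}+\lambda_k\nabla\varphi(z_k)$ is orthogonal to $w$, so a multiplier for $h$ cancels it. Thus (2) holds with $y_k=(0,\varphi(z_k),h(z_k))=o(\|z_k\|)$. □

Call $\varphi$ *convex of quadratic type* if $\nabla^2\varphi(z)$ is positive semidefinite near $0$ and its null space does not depend on $z$. Convex quadratics have this property, as do logarithms of sums of exponentials of affine functions. We will use the following hypothesis:

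**(Q)** $h$ is affine, and each active $g_i$ is convex of quadratic type.

Under (Q), there is a ball $U$ about $0$ on which, for $i\in I$,

$$\nabla g_i(z)u=a_iu\ \text{ if }Q_iu=0,\qquad\beta^{-1}\|Q_iz\|^2\le g_i(z)-a_iz\le\beta\|Q_iz\|^2. \tag{12}$$

The first relation holds because $z\mapsto\nabla g_i(z)u$ has zero derivative. It shows that $g_i(z)-a_iz$ depends only on the projection of $z$ onto the range of $Q_i$. The Hessian is positive definite on that range, which gives the second relation.

By (12) when $Q_iw=0$, and by (9) otherwise, $(\nabla g_i(z_k)-a_i)w\ge0$ for large $k$ whenever $0\ne z_k\to0$ and $z_k/\|z_k\|\to w$. Hence these functions are outward. The same inequality holds for $C^2$ convex functions of a single linear form, and it is preserved by sums, so Theorem 3 also covers separable convex constraints. Convexity alone is not enough, even with analyticity: $z_1^2/(1+z_2)$ is convex near $0$ but violates the definition for $w=(0,1)$.

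Under (Q), the necessary conditions of Proposition 1 are sufficient, whatever the objective.

**Theorem 4.** *If (Q) holds, then the unrestricted estimate holds if and only if $\mathcal M\ne\emptyset$ and (7) is satisfied.*

*Proof.* Only sufficiency remains to be proved. Suppose that the estimate fails, and take the sequence of Lemma 2. If $\nabla f(0)w>0$, then $d_k=w$ satisfies (8). Hence $w\in C$.

Let $Z=\{i\in I(w):Q_iw=0\}$. By (12), $\Omega(w)\cap U$ is the convex set

$$\Omega=\{z\in U:Bz=0,\ g_i(z)\le0\text{ for }i\in Z\}.$$

Let $Z_0$ consist of those $i\in Z$ for which $g_i$ vanishes on $\Omega$. By averaging, we find $v\in\Omega$ with $a_iv\le g_i(v)<0$ for all $i\in Z\setminus Z_0$. If $i\in Z_0$ and $z\in\Omega$, then $g_i$ vanishes on the segment $[0,z]$, so $a_iz=0$, and $Q_iz=0$ by (12). Therefore $\Omega$ is contained in the polyhedral cone

$$K=\{u:Bu=0,\ \ a_iu\le0\ (i\in Z),\ \ a_iu=0\text{ and }Q_iu=0\ (i\in Z_0)\}.$$

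Consider the linear program

$$\text{minimize}\quad\nabla f(0)u\quad\text{subject to}\quad u\in K,\quad a_iu\le w^{\mathsf T}Q_iw\quad(i\in I(w)).$$

Its dual maximizes $-\sum_i\lambda_iw^{\mathsf T}Q_iw$ over those $\lambda\ge0$, vanishing outside $I(w)$, for which $\nabla f(0)+\sum_i\lambda_ia_i$ is nonnegative on $K$. The dual is feasible since $\mathcal M\ne\emptyset$. Since $\Omega\subset K$, each dual feasible $\lambda$ gives $(\lambda,0)\in\mathcal M(w)$, so by (7) its value is less than $w^{\mathsf T}\nabla^2f(0)w$. The dual maximum is therefore attained, and there is a feasible $u$ with

$$\nabla f(0)u<w^{\mathsf T}\nabla^2f(0)w.$$

Replace $u$ by $(1-\eta)u+\eta^2v$ with $\eta>0$ small. This preserves the last inequality and the inclusion $u\in K$. Since $w^{\mathsf T}Q_iw>0$ for $i\in I(w)\setminus Z$ and $a_iv<0$ for $i\in Z\setminus Z_0$, we now have

$$a_iu<w^{\mathsf T}Q_iw\quad\text{for all }i\in I(w)\setminus Z_0.$$

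Put $d_k=w-t_ku$. Then $Bd_k=0$, and (12) gives $\nabla g_i(z_k)d_k=0$ for $i\in Z_0$. The remaining relations in (8) follow from (9). This contradicts Lemma 2. □

For $u\in K$ and $\eta>0$, we have $t(u+\eta v)\in\Omega$ for small $t>0$. Thus $K$ is the tangent cone to $\Omega$ at $0$, and under (Q) the sets $\mathcal M(w)$ form a finite family of polyhedra.

They cannot be replaced by $\mathcal M$. Consider

$$\text{minimize}\quad z_1\quad\text{subject to}\quad z_1^2\le0,\quad z_2^2-z_1\le0.$$

Every multiplier has $\lambda_2=1$, and $C=\{w:w_1=0\}$, so (11) holds. But $0\in\mathcal M(w)$ for $w=(0,1)$, so (7) fails. Indeed, $z=(-t^2,t)$ and $\lambda=(1/(2t^2),0)$ solve (2) with $y=O(t^2)$.

To treat problems without multipliers, assume (Q), put $D_0=D$, and define

$$J_j=\{i\in I:a_iw=0\text{ for all }w\in D_j\},\qquad D_{j+1}=\{w\in D:Q_iw=0\text{ for }i\in J_j\}.$$

The sets $J_j$ increase and the cones $D_j$ decrease, so eventually $D_{j+1}=D_j$. At that stage, (12) shows that $tv$ is feasible for each $v$ in the relative interior of $D_j$ and all small $t>0$. Hence $\nabla f(0)$ is nonnegative on $D_j$, and we may define

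$$p=\min\{j:\nabla f(0)w\ge0\text{ for all }w\in D_j\}.$$

Note that $p=0$ if and only if $\mathcal M\ne\emptyset$.

**Theorem 5.** *If (Q) holds and $\nabla^2f(0)$ is positive definite, then the unrestricted estimate holds with exponent $\theta\in(0,1]$ if and only if $\theta\le2^{-p}$.*

*Proof.* The case $p=0$ is contained in Theorem 3, so let $p\ge1$. Suppose that the estimate fails for $\theta=2^{-p}$, and take the sequence of Lemma 2. We show by induction on $j$ that

$$\|Q_iz_k\|\le\beta\|y_k\|^{2^{-j-1}}\quad\text{for }i\in J_j. \tag{13}$$

If $i\in J_j$, Farkas' lemma expresses $-a_i$ as a nonnegative combination of the active gradients plus a linear combination of the rows of $B$ and, when $j>0$, the rows of the Hessians indexed by $J_{j-1}$. By convexity, the product of each active gradient with $z_k$ is at most $\|y_k\|$. Also, $\|Bz_k\|\le\|y_k\|$. With the induction hypothesis, this gives $-a_iz_k\le\beta\|y_k\|^{2^{-j}}$. Since $g_i(z_k)\le\|y_k\|$, (12) yields (13).

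Taking $j=p-1$, we see that $Q_iz_k=o(t_k)$ for $i\in J_{p-1}$. Hence $w\in D_p$ and $\nabla f(0)w\ge0$. Then $d_k=w$ satisfies (8), a contradiction.

For the converse, choose $v_j$ in the relative interior of $D_j$, $0\le j<p$, with $\nabla f(0)v_{p-1}<0$. Given $\kappa\ge1$ and small $t\in(0,1/\kappa]$, put

$$\tau_{p-1}=t,\qquad\tau_{j-1}=\kappa\tau_j^2,\qquad z(t)=\sum_{j=0}^{p-1}\tau_jv_j.$$

Then $h(z(t))=0$, and $g_i(z(t))<0$ for $i\notin J_{p-1}$ when $t$ is small. For $i\in J_{p-1}$, let $j$ be the least index with $i\in J_j$. The matrix $Q_i$ annihilates $v_{j+1},\dots,v_{p-1}$, and $a_i$ is nonpositive on $D$. By (12),

$$g_i(z(t))\le\kappa\tau_j^2\,a_iv_{j-1}+\beta\tau_j^2\quad\text{if }j\ge1,\qquad g_i(z(t))\le\beta\tau_0^2\quad\text{if }j=0,$$

with $\beta$ independent of $\kappa$. In the first case $a_iv_{j-1}<0$, so we can fix $\kappa$ large enough that all these bounds are negative. Then $z(t)\in S(r,0)$ with $r=O(\tau_0^2)=O(t^{2^p})$.

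If the estimate holds with exponent $\theta$, Lemma 1 gives $z'=O(t^{\theta2^p})$ with

$$f_\epsilon(z')\le f_\epsilon(z(t))=t\nabla f(0)v_{p-1}+o(t).$$

This forces $\|z'\|\ge t/\beta$, and hence $\theta2^p\le1$. □

For example, consider the constraints $z_1^2\le0$ and $z_i^2\le z_{i-1}$ for $2\le i\le n$. A constraint violation of size $\eta$ allows a point to lie at distance at least $\eta^{2^{-n}}$ from the feasible set $\{0\}$. Yet (3) holds with $\theta=1$ for $f(z)=\|z\|^2$. For $f(z)=\|z\|^2-z_j$, the best exponent is $2^{-j}$.

## 5. Multiplier estimates

The full conclusion of [8, Corollary 1] is that

$$\|z-z_*\|+\operatorname{dist}(\Lambda,\mathcal M)\le\gamma\|y\| \tag{14}$$

for all solutions of (2) with $z$ near $z_*$ and $y$ small. Let $C^\circ=\{x:x^{\mathsf T}w\le0\text{ for all }w\in C\}$. Under (Q), let $R$ be the sum of the ranges of the $Q_i$, $i\in J_0$. For affine constraints, $R=\{0\}$.

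**Theorem 6.** *Suppose that the unrestricted estimate holds.*

*(a) If $h$ is analytic and (4) holds, then (14) holds if and only if $\mu^{\mathsf T}h$ vanishes near $z_*$ whenever $\mu^{\mathsf T}B=0$.*

*(b) If (Q) holds, then (14) holds if and only if $R\cap C^\circ=\{0\}$.*

*Proof.* Fix $\Lambda_*\in\mathcal M$. When $z$ and $y$ in (2) are small, $\lambda$ vanishes outside $I$. By Hoffman's bound [9], $\operatorname{dist}(\Lambda,\mathcal M)$ then lies between two positive constant multiples of $\|\pi\|$, where $\pi=\nabla_z\mathcal L(0,\Lambda)$. Thus (14) amounts to $\|\pi\|\le\beta\|y\|$.

(a) Suppose that (14) holds. Let $z$ be near $0$, and let $\mu^{\mathsf T}\nabla h(z)=0$. The multipliers $\Lambda_*+\tau(0,\mu)$ satisfy (2) at $z$ with the same small $y$ for all $\tau$. Hence $\pi=\tau\mu^{\mathsf T}B$ is bounded, and $\mu^{\mathsf T}B=0$. By Theorem 2, the left null spaces of $\nabla h(z)$ and $B$ have equal dimension, so they coincide. Therefore $\mu^{\mathsf T}B=0$ implies that $\mu^{\mathsf T}h$ is constant, and hence zero, near $0$.

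Conversely, the stated condition allows us to replace $\mu$ by its projection onto the range of $B$ without changing $\mathcal L(\cdot,\Lambda)$. Multiplying $\pi$ by the vector in (4) bounds $\lambda$ by $\beta(1+\|\pi\|)$, and a bound of the same form for $\mu$ follows. Thus

$$\|\pi\|\le\|q\|+\beta\|z\|(1+\|\pi\|).$$

For small $z$, this and (3) give $\|\pi\|\le\beta\|y\|$.

(b) Suppose that $R\cap C^\circ=\{0\}$. Multiplying $\pi$ by a relative interior point of $D$ shows that $\lambda_i\le\beta(1+\|\pi\|)$ for $i\notin J_0$. With $\rho=\sum_{i\in J_0}\lambda_i(\nabla g_i(z)-a_i)$, it follows that

$$\|\pi+\rho\|\le\|q\|+\beta\|z\|(1+\|\pi\|).$$

We have $\pi^{\mathsf T}\in C^\circ$, and $\rho^{\mathsf T}\in R$ by (12). The unit vectors of $C^\circ$ are bounded away from the subspace $R$, so $\|\pi\|\le\beta\|\pi+\rho\|$. We conclude as in (a).

Now suppose that $0\ne x\in R\cap C^\circ$. Since $C=\{w\in D:\nabla f(0)w\le0\}$, Farkas' lemma expresses $x^{\mathsf T}$ as a nonnegative combination of $\nabla f(0)$ and the active gradients plus a combination of the rows of $B$. After adding $\nabla_z\mathcal L(0,\Lambda_*)=0$ and rescaling $x$, we have $x^{\mathsf T}=\nabla_z\mathcal L(0,\Lambda)$, with $\lambda\ge0$ vanishing outside $I$.

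Farkas' lemma also gives $\Lambda^0=(\lambda^0,\mu^0)$, with $\lambda^0$ positive on $J_0$ and zero elsewhere, such that $\varphi=(\lambda^0)^{\mathsf T}g+(\mu^0)^{\mathsf T}h$ satisfies $\nabla\varphi(0)=0$. By (12), $\nabla\varphi^{\mathsf T}$ takes values in $R$, and $\nabla^2\varphi(0)$ is positive definite on $R$. The inverse function theorem provides $z_k\to0$ in $R$ with $k\nabla\varphi(z_k)=-x^{\mathsf T}$. Then $(z_k,\Lambda+k\Lambda^0)$ satisfies (2) with $y_k\to0$, where $(r_k)_i=g_i(z_k)$ for $i\in I$ and $(r_k)_i=0$ otherwise. Since $\pi=x^{\mathsf T}\ne0$ for every $k$, (14) fails. □

## 6. An application

Hager and Gowda observe that, for affine constraints, one may choose $\Lambda$ to minimize the violation of the first-order conditions. Oberlin and Wright [15] use a minimized residual to estimate the error for nonlinear constraints, assuming the MFCQ and a second-order condition. Our results show when this approach remains valid without the MFCQ.

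Given $z$, number the inequalities so that $g_1(z)\ge\dots\ge g_l(z)$. For $0\le j\le l$, let

$$e_j=\min\{\|\nabla_z\mathcal L(z,\Lambda)\|_\infty:\lambda\ge0,\ \lambda_i=0\text{ for }i>j\},$$

and define

$$\sigma(z)=\min_{0\le j\le l}\ \max\{e_j,\ \|h(z)\|_\infty,\ \|g(z)_+\|_\infty,\ -g_j(z)\}, \tag{15}$$

where the last entry is omitted for $j=0$. Evaluating $\sigma$ requires at most $l+1$ linear programs.

**Corollary 1.** *The inequalities*

$$\beta^{-1}\|z-z_*\|\le\sigma(z)\le\beta\|z-z_*\|$$

*hold near $z_*$ for some $\beta$ if and only if the unrestricted estimate holds.*

*Proof.* Given a solution of (2), let $j$ be the last index with $\lambda_j>0$, or $j=0$ if there is none. Each entry in (15) is at most $\|y\|_\infty$. Conversely, given $j$, take $\Lambda$ attaining $e_j$, and put $r_i=g_i(z)$ for $i\le j$ and $r_i=g_i(z)_+$ for $i>j$. This produces a solution of (2) for which $\|y\|_\infty$ is the maximum in (15).

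Hence $\sigma(z)$ is the least value of $\|y\|_\infty$ in (2), and the left inequality is equivalent to (3) with $\theta=1$. When it holds, Proposition 1 provides $\Lambda_*\in\mathcal M$. Since $(z,\Lambda_*)$ satisfies (2) with $y=O(\|z\|)$, the right inequality follows. □

In particular, for a strongly convex $C^2$ objective with affine equations and convex quadratic inequalities, $\sigma$ is a tight local measure of the error exactly when a multiplier exists. For a problem constrained only by analytic equations, it can be tight only if their Jacobian has constant rank near $z_*$.

## References

1. Abrams, R.A., Kerzner, L. (1978): A simplified test for optimality. J. Optim. Theory Appl. **25**, 161–170
2. Andreani, R., Haeser, G., Martínez, J.M. (2011): On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641
3. Ben-Tal, A. (1980): Second-order and related extremality conditions in nonlinear programming. J. Optim. Theory Appl. **31**, 143–165
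4. Borwein, J.M., Wolkowicz, H. (1981): Regularizing the abstract convex program. J. Math. Anal. Appl. **83**, 495–530
5. Eakin, P.M., Harris, G.A. (1977): When $\Phi(f)$ convergent implies $f$ is convergent. Math. Ann. **229**, 201–210
6. Facchinei, F., Fischer, A., Kanzow, C. (1998): On the accurate identification of active constraints. SIAM J. Optim. **9**, 14–32
7. Gfrerer, H., Klatte, D. (2016): Lipschitz and Hölder stability of optimization problems and generalized equations. Math. Program. **158**, 35–75
8. Hager, W.W., Gowda, M.S. (1999): Stability in the presence of degeneracy and error estimation. Math. Program. **85**, 181–192
9. Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities. J. Res. Natl. Bureau Standards **49**, 263–265
10. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V. (2013): A note on upper Lipschitz stability, error bounds, and critical multipliers for Lipschitz-continuous KKT systems. Math. Program. **142**, 591–604
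11. Janin, R. (1984): Directional derivative of the marginal function in nonlinear programming. Math. Program. Study **21**, 110–126
12. Klatte, D., Kummer, B. (2002): Nonsmooth Equations in Optimization. Kluwer, Dordrecht
13. Liu, Y., Pan, S. (2019): Strong calmness of perturbed KKT system for a class of conic programming with degenerate solutions. Optimization **68**, 1131–1156
14. Lu, S. (2010): Variational conditions under the constant rank constraint qualification. Math. Oper. Res. **35**, 120–139
15. Oberlin, C., Wright, S.J. (2006): Active set identification in nonlinear programming. SIAM J. Optim. **17**, 577–605
16. Robinson, S.M. (1982): Generalized equations and their solutions, part II: Applications to nonlinear programming. Math. Program. Study **19**, 200–221
17. Wang, T., Pang, J.-S. (1994): Global error bounds for convex quadratic inequality systems. Optimization **31**, 1–12
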